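# When the Optimum Is Worse than Greedy: Sharp Limits on Improving E-LDA

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the E-LDA approach of Breuer (2025) can be improved as a way of finding a document's topics. E-LDA greedily approximates a sparse Maximum A Posteriori (MAP) assignment. We analyze it on documents drawn from its own model, with $\kappa$ true topics among $N$ Dirichlet candidates, and obtain sharp thresholds as $\kappa$ and $N$ grow. We show that closing the approximation gap makes the answer worse. At some document lengths Greedy finds 69% of the true topics, while the exact optimum finds a vanishing fraction. Both need order $\kappa^3\log N/\log^2\kappa$ words to find all of them. We also show that rules which score a topic by its effect on the per-word maxima can halve this length and can do no better. Finally, we show that the best possible length is of order $\kappa^2\log N$, and that a one-round algorithm attains its exact constant.

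## 1. Introduction

Many applications of Latent Dirichlet Allocation (LDA) (Blei et al., 2003) use the topics assigned to a document as labels or causal treatments. Computing the MAP assignment is NP-hard (Sontag and Roy, 2011). Breuer (2025) observed that with a uniform prior on assignments and an explicit sparsity constraint, the problem becomes monotone submodular. Greedy then achieves a $1-1/e$ approximation. One might expect a better ratio to give better labels, but existing theory leaves this open for three reasons.

**The approximation ratio does not identify the topics.** On the documents studied below, *every* set of $\kappa$ topics obtains a $1-o(1)$ fraction of the optimal gain over the uniform word distribution (App. E). Lower-order terms decide which set wins.

**Recovery guarantees concern other estimators.** The closest work is Arora et al. (2016). They recover $\kappa$-sparse mixtures of well-conditioned topics from about $\kappa^2\log N$ words with a linear estimator, and give an example that needs order $\kappa^2$ words. Sharp thresholds are known for other sparse models (Scarlett and Cevher, 2017; Reeves et al., 2019). These works do not analyze the MAP assignment objective.

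**The classical failure of hard assignment does not apply.** Hard assignment can be asymptotically biased (Bryant and Williamson, 1978). In our setting it is consistent, and the issue is how many words it needs. This is closer to mismatched decoding (Lapidoth, 1996).

<p align="center">◇ ◇ ◇</p>

> *Would a better optimizer, or a better score of the same kind, let E-LDA recover more of a document's topics?*

<p align="center">◇ ◇ ◇</p>

**Our contribution.** We answer both parts with matching constants. Let $\beta$ be the Dirichlet parameter of the topics, and put
$$L=\frac{\beta^2\kappa^3\log N}{\log^2\kappa}.$$
The *recall* of a solution is the fraction of the true topics that it contains.

| Method | Limiting recall with $cL$ words | Threshold for exact recovery |
|---|---|---|
| Exact MAP | $0$ for $c\le 2.79$, then rising to $1$ at $c=4$ | $4L$ |
| Greedy (E-LDA) | $\min(1,c/4)$ | $4L$ |
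| Best max-based rule | $\min(1,c/2)$ | $2L$ |
| Best estimator | $1$ | $2\beta\kappa^2\log N$ |

The lower bounds use no complexity assumptions.

**Technical overview.** There are three steps. First, an exact identity gives the advantage of a true topic, and an extreme-value calculation gives the noise from false topics. Second, we show that the best false topics gain as much as if all their subsets had independent values, as in Derrida's (1981) random energy model. The proof is a truncated second moment argument in the style of covering lemmas (El Gamal and Kim, 2011). Third, we follow Greedy by deleting one candidate at a time. This decoupling is related to the analysis of matching pursuit by Tropp and Gilbert (2007), and we use it to track Greedy after it begins to make mistakes.

## 2. Sparse MAP assignment on documents drawn from LDA

Fix $\beta>0$. Draw $N$ topics $\phi_\tau$ independently from the symmetric Dirichlet$(\beta)$ distribution on a vocabulary $V$. A document has a uniformly random set $T$ of $\kappa$ *true* topics; the others are *false*. For $i=1,\dots,\ell$, draw $z_i$ uniformly from $T$ and draw $w_i\sim\phi_{z_i}$. An estimator sees the topics and the words.

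Write $X_{i\tau}=\beta|V|\,\phi_\tau[w_i]$. Up to an additive constant, E-LDA's objective for the document is
$$H(S)=\sum_{i=1}^{\ell}\log M_i^S,\qquad M_i^S=\max_{\tau\in S}X_{i\tau}.$$
*Exact MAP* maximizes $H$ over sets of a given size. *Greedy* repeatedly adds the topic that makes $H$ largest. The recall of $S$ is $|S\cap T|/\kappa$.

Except in Theorem 6, we let $\kappa\to\infty$ with
$$\frac{\log N}{\log\kappa}\to\infty,\qquad \log N\le\kappa^{1/4},\qquad \kappa^2\le\ell\le\kappa^4,\qquad |V|\ge N .$$
Logarithms are natural. A quantity is *negligible* if it is $\kappa^{-\omega(1)}$, as is $N^{-\varepsilon}$ for fixed $\varepsilon>0$. An event holds *w.h.p.* if its failure probability is negligible. An $o(1)$ error holds w.h.p. if each fixed positive bound on it does.

**The model is the one E-LDA assumes.** E-LDA's prior is uniform on assignments that use at most $\kappa$ topics. Both that prior and ours put all but negligible mass, uniformly, on assignments that use exactly $\kappa$.

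## 3. Quadratically many words are necessary and sufficient

Let SumScore return the $\kappa$ topics with the largest values of $\sum_i\phi_\tau[w_i]$. It computes all scores in one parallel round, with $O(\ell N)$ work.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. If $\ell\ge(2+\varepsilon)\beta\kappa^2\log N$, then SumScore returns $T$ w.h.p. If $\ell\le(2-\varepsilon)\beta\kappa^2\log N$, then any estimator that returns $\kappa$ topics returns no true topic w.h.p.*

The proof is in App. B.

## 4. Exact MAP needs nearly cubically many words

Let $\Delta=\ell/(\beta\kappa)$. Let $\mu_n$ be the expected logarithm of the maximum of $n$ independent Gamma$(\beta)$ variables. For $x\in[0,1]$, define
$$v(x)=2\int_0^x\frac{\log(1+s)}{s}\,ds,\qquad G_c(x)=1-x+\sqrt{\frac{2x\,v(x)}{c}} .$$
Here $x$ is the fraction of false topics in a solution. The term $1-x$ is the signal from its true topics, and the square root is the gain from fitting noise. The function $G_c$ has a unique maximizer $x_c$.

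**Theorem 2.** *Let $\ell\sim cL$ for a fixed $c>0$, and let $n\sim\kappa$. W.h.p., uniformly over feasible $m$,*
$$\max_{|S|=n,\ |S\setminus T|=m}H(S)=\ell\mu_n+\Delta\big(G_c(m/n)+o(1)\big).\tag{1}$$
*Hence every $n$-set within $o(\Delta)$ of the optimal value has recall $1-x_c+o(1)$. This limit is zero exactly when*
$$c\le c_0=\frac{(\pi^2+12\log2)^2}{12\pi^2}=2.792\ldots,$$
*and is one exactly when $c\ge4$. If $c>4$ and $n=\kappa$, then $T$ is the unique optimum w.h.p.*

The proof is in App. C.

## 5. Greedy recovers more than the optimum it approximates

**Theorem 3.** *Let $\ell\sim cL$. W.h.p., the first $n\sim\kappa$ topics chosen by Greedy have recall $\min(1,c/4)+o(1)$. If $c>4$, its first $\kappa$ topics are exactly $T$. For every $c<4$,*
$$x_c\ge\min\{1,\ 2(1-c/4)\}.$$

The proof is in App. D. In the limit, exact MAP therefore misses either all of the true topics or at least twice as many as Greedy. At $c=c_0$ the two recalls are $0$ and $0.698\ldots$

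Greedy makes its early choices while each topic still wins many words, so those choices are correct. The exact optimum discards them for a combination of false topics that fits the noise.

## 6. Max-based rules can gain a factor of two and no more

E-LDA stores the vector $M^S$ and evaluates a candidate through the coordinatewise maximum $M^S\vee X_{\cdot\tau}$. Call a sequential rule *max-based* if it adds the candidate with the highest score, where the score is any function of this vector and of the columns already selected. The function may change between steps but is the same for all candidates. Ties are broken at random.

One example is Capture. It takes Greedy's first topic, and then repeatedly adds the topic that maximizes $|\{i:X_{i\tau}>M_i^S\}|$.

**Theorem 4.** *Let $\ell\sim cL$. Each of the following holds w.h.p.*

1. *Any given max-based rule has recall at most $c/2+o(1)$ after $\kappa$ steps.*
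2. *Capture has recall $\min(1,c/2)+o(1)$, and returns $T$ if $c>2$.*
3. *If $c<2$, then for any given $\Psi:\mathbb R^\ell\to\mathbb R$, the set $T$ is not the unique maximizer of $\Psi(M^S)$ among $\kappa$-sets.*

The proof is in App. D. In particular, replacing the logarithm by another increasing transformation cannot remove the gap to Theorem 1.

## 7. Whole corpora and small sparsity

E-LDA's main formulation shares $\kappa|D|$ topic-document links across a corpus $D$, with at least one link per document. This freedom does not change the recalls.

**Theorem 5.** *Draw $|D|\le\kappa^{O(1)}$ documents of length $\ell\sim cL$ from the same topics. Under the shared budget, w.h.p. the average recall is $1-x_c+o(1)$ for exact MAP and $\min(1,c/4)+o(1)$ for Greedy.*

MAP is also strictly suboptimal as soon as a document has two topics.

**Theorem 6.** *Fix $\kappa\ge2$ and $\beta>0$, and let $|V|\ge N\to\infty$. There is a nonempty open interval of constants $a$ such that, for $\ell\sim a\log N$, both of the following hold with probability tending to one:*

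1. *Maximizing $\sum_i\log\sum_{\tau\in S}X_{i\tau}$ over $\kappa$-sets returns $T$.*
2. *Some set $S$ of $\kappa$ false topics has $H(S)>H(T)$.*

Both proofs are in App. E.

## 8. Conclusion

In the regime studied here, replacing Greedy by exact optimization never raises the limiting recall and can lower it to zero. A better max-based score saves at most half of the words. Replacing the maximum by a sum saves a factor of $2\beta\kappa/\log^2\kappa$, which is optimal.

These results are consistent with Breuer's guarantee on objective values. They concern topics drawn from the LDA prior, and the sharp constants require growing $\kappa$. The size of the loss for small $\beta\kappa$, or for keyword-generated topics, remains open.

## A. The Gamma model and three estimates

The likelihood of $T$ depends only on the matrix $X$, so it suffices to consider estimators that use $X$.

**Lemma 1.** *Suppose $\ell=N^{o(1)}$ and $|V|\ge N$. Up to total variation distance $N^{-1/2+o(1)}$, the entries $X_{i\tau}$ given $(T,z)$ are independent with laws Gamma$(\beta+\mathbf 1\{z_i=\tau\})$.*

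*Proof.* The words are distinct except with probability $O(\ell^2/|V|)$. Condition on $T$, $z$ and distinct words. By conjugacy, the topics are independent Dirichlet vectors.

In both models, a column is its sum times an independent Dirichlet vector, and that vector has the same law. Put $a=\beta\ell+|\{i:z_i=\tau\}|$. The two sums have densities proportional to
$$s^{a-1}\Big(1-\frac{s}{\beta|V|}\Big)^{\beta(|V|-\ell)-1}\quad\text{and}\quad s^{a-1}e^{-s}.$$
For a large constant $C$, both put mass at most $N^{-2}$ beyond $C(\ell+\log N)$. Below that point the densities agree up to a factor $1\pm N^{-1+o(1)}$. Their squared Hellinger distance is therefore at most $N^{-2+o(1)}$. Sum over the $N$ columns. ∎

We work in this Gamma model, and condition on $T$ unless stated otherwise. Write $\mathbb E_0$ for the *null* law, in which all entries are independent Gamma$(\beta)$.

**Rows and columns.** The rows are i.i.d., with density $\Lambda=\sum_{\tau\in T}X_\tau/(\beta\kappa)$ relative to the null. Under either law, $|\Lambda-1|\le\kappa^{-1/4}$ w.h.p. Thus any row statistic $0\le u\le\kappa^{O(1)}$ satisfies
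$$\mathbb Eu=(1+o(1))\,\mathbb E_0u\pm\text{negligible}.\tag{2}$$
Given all other columns, a true column $\tau$ has independent entries. Their densities relative to Gamma$(\beta)$ are
$$1+p_i(x-\beta),\qquad p_i=\Big(\beta+\sum_{\tau'\in T\setminus\tau}X_{i\tau'}\Big)^{-1}.\tag{3}$$
W.h.p., $p_i=(1+O(\kappa^{-1/4}))/(\beta\kappa)$ for all $i$ and $\tau$.

**Signal.** Let $\Sigma=\sum_{\tau\in S}X_\tau$. Under the null, $M^S/\Sigma$ is independent of the Gamma variable $\Sigma$. Hence $\operatorname{Cov}_0(\Sigma,\log M^S)=\operatorname{Cov}_0(\Sigma,\log\Sigma)=1$. By symmetry, for $\tau\in S$,
$$\operatorname{Cov}_0(X_\tau,\log M^S)=\frac1{|S|},\qquad \mathbb EH(S)=\ell\mu_{|S|}+\Delta\frac{|S\cap T|}{|S|}.\tag{4}$$

**Clipping.** Put $R=(2/\beta)\log N=O(\kappa^{1/4})$. W.h.p. every entry has $|\log X_{i\tau}|\le R$. Except in Theorem 6, we therefore clip the logarithms in $H$ to $[-R,R]$. By Cauchy–Schwarz, this changes the moments below negligibly.

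We use Bernstein's inequality in the following form. Consider a centered sum of independent terms of size $O(R)$, with variance at most $\sigma^2$. If $Rt=o(\sigma^2)$, each of its tails at distance $t$ is at most $\exp(-(1-o(1))t^2/(2\sigma^2))$.

**Lemma 2 (noise).** *Let $v_{n,m}=\mathbb E_0\operatorname{Var}_0(\log\max_{\tau\le n}X_\tau\mid X_1,\dots,X_{n-m})$. As $n\to\infty$, uniformly in $1\le m\le n$,*
$$v_{n,m}\sim v(m/n)/\log^2n.$$

*Proof.* Let $F$ be the Gamma$(\beta)$ distribution function. Writing the variance as a double integral of covariances of indicators gives
$$v_{n,m}=2\iint_{s<t}F(s)^n\big(1-F(t)^m\big)\frac{ds\,dt}{st}.$$
Choose $b\sim\log n$ with $1-F(b)=1/n$. The region $s<b/2$ contributes at most $mF(b/2)^{n-1}\operatorname{Var}_0(\log X)=n^{-\omega(1)}$.

Elsewhere, put $s=b+y$, $t=b+y'$ and $q(y)=n(1-F(b+y))$. The hazard rate of $F$ tends to one, so $q(y)\to e^{-y}$. For large $n$, $q(y)$ lies between $e^{-y/2}$ and $e^{-2y}$. After multiplication by $b^2n/m$, the integrand is at most $4e^{-q(y)}q(y')$, so dominated convergence applies on $y<y'$. If $m/n\to x$, then
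$$\frac{b^2n}{m}v_{n,m}\to\frac2x\iint_{0<u'<u}e^{-u}(1-e^{-xu'})\frac{du\,du'}{uu'}=\frac2x\int_0^1\frac{\log(1+xr)}r\,dr=\frac{v(x)}x .$$
We substituted $u'=ru$ and used Frullani's integral. At $x=0$ the limit is $2$. Uniformity follows by taking subsequences. ∎

Note that $v$ is strictly concave and $x\le v(x)\le2x$.

**Lemma 3 (likelihood ratios).** *Fix $\varepsilon\in(0,1)$ and let $\eta=\varepsilon/8$. Let $y_i$ be independent, centered, and bounded below by a common $-o(1)$. Suppose $\sum_i\mathbb Ey_i^2\le(2-\varepsilon)t$. Then, for large $\kappa$, $W=\prod_i(1+y_i)$ satisfies*
$$\mathbb E\big[W\mathbf 1\{W>e^{(1-\eta)t}\}\big]\le e^{-\eta^2t}.$$
*So an event of probability $q$ has probability at most $e^{(1-\eta)t}q+e^{-\eta^2t}$ under the law with density $W$.*

*Proof.* Taylor's theorem gives $\mathbb E(1+y_i)^{1+\eta}\le1+(\frac12+o(1))\eta(1+\eta)\mathbb Ey_i^2$. The left side of the claim is at most
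$$e^{-\eta(1-\eta)t}\,\mathbb EW^{1+\eta}\le\exp\big(\eta t(2\eta-\varepsilon/2+o(1))\big)\le e^{-\eta^2t}.\qquad∎$$

**Lemma 4 (best false topics).** *Take $N'$ null columns with $\log N'/\log\kappa\to\infty$, and let $1\le m\le2\kappa$. Let $U_1,\dots,U_\ell$ be independent of these columns and of each other. For an $m$-set $B$, let $\xi_i(B)$ be a fixed function of $U_i$ and $(X_{i\tau})_{\tau\in B}$ that is symmetric in the latter. Suppose $\mathbb E[\xi_i\mid U_i]=0$ and $|\xi_i|\le2R$. Suppose also that $\sigma^2=\sum_i\mathbb E\xi_i^2$ satisfies $R^2m\log N'=o(\sigma^2)$. Then for fixed $\varepsilon\in(0,1)$, w.h.p.*
$$\max_B\sum_i\xi_i(B)\ge(1-\varepsilon)\sigma\sqrt{2m\log N'}.$$

*Proof.* Let $\lambda=(1-\varepsilon/2)\sqrt{2m\log N'}/\sigma$, so that $\lambda R=o(1)$. For $C\subseteq B$, put
$$y_i(C)=\lambda\,\mathbb E[\xi_i(B)\mid U_i,X_{iC}],\qquad W_C=\prod_i(1+y_i(C)).$$
Then $W_C=\mathbb E[W_B\mid U,X_C]$, and this does not depend on the choice of $B\supseteq C$.

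For a symmetric function of $m$ i.i.d. variables, the conditional expectation given $s$ of them has at most an $s/m$ fraction of the variance (Hoeffding, 1948). Hence
$$\sum_i\mathbb Ey_i(C)^2\le(2-\varepsilon)|C|\log N'.$$

Call $B$ *good* if it meets the claimed bound and $W_C\le (N')^{(1-\eta)|C|}$ for all $C\subseteq B$. Consider the law with density $W_B$. By Lemma 3, the second condition fails with probability at most $(1+(N')^{-\eta^2})^m-1$, which is negligible. The rows remain independent, and $\sum_i\xi_i(B)$ has mean $\lambda\sigma^2$ and variance at most $2\sigma^2$. So the first condition also holds w.h.p., by Bernstein's inequality.

Let $Z$ be the average of $W_B\mathbf 1\{B\text{ good}\}$ over all $B$. We have shown that $\mathbb EZ=1-\text{negligible}$. Suppose $C=B\cap B'$ has size $s$. By conditional independence, the pair's term in $\mathbb EZ^2$ is at most
$$\mathbb E\big[W_C^2\mathbf 1\{W_C\le (N')^{(1-\eta)s}\}\big]\le (N')^{(1-\eta)s}.$$
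The fraction of such pairs is at most $(m^2/N')^s$. Thus
$$\mathbb EZ^2\le\sum_{s\ge0}\big(m^2(N')^{-\eta}\big)^s=1+\text{negligible}.$$
Finally, $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

## B. Deferred proof of Theorem 1

**Recovery.** W.h.p. each true topic generates $n_\tau\sim\ell/\kappa$ words. Its column sum is Gamma$(\beta\ell+n_\tau)$, while a false column sum is Gamma$(\beta\ell)$. Compare them with the threshold $\beta\ell+(1-\delta)\ell/\kappa$.

By Gamma tail bounds, a false sum exceeds the threshold with probability at most
$$\exp\Big(-\frac{((1-\delta)^2-o(1))\,\ell}{2\beta\kappa^2}\Big).$$
This is $N^{-1-\Omega(1)}$ for small fixed $\delta$. A true sum falls below the threshold with probability $N^{-\Omega(1)}$. Take a union bound.

**Impossibility.** Let $T$ be random, choose $\tau$ uniformly from $T$, and condition on $A=T\setminus\tau$ and its columns. Then $\tau$ is uniform on the other $N-\kappa+1$ topics. Relative to the null law on those columns, each value of $\tau$ has the product density (3). W.h.p. the sum of the variances in this product is $\beta\sum_ip_i^2\le(2-\varepsilon/2)\log N$.

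Under the null, the probabilities that the various topics are returned sum to at most $\kappa$. Lemma 3 gives, for a fixed $\eta>0$,
$$\Pr(\tau\text{ is returned})\le N^{1-\eta}\frac{\kappa}{N-\kappa+1}+\text{negligible}.$$
The expected number of true topics returned is $\kappa$ times this probability, which is negligible. ∎

## C. Deferred proof of Theorem 2

Write $S=A\cup B$, where $A\subseteq T$ and $B$ consists of $m=xn$ false topics. Decompose
$$H(S)=\bar H(A)+\Xi(A,B),$$
where $\bar H(A)$ is the conditional expectation of $H(S)$ given the columns in $A$.

**The true topics.** By (4), $\bar H(A)$ has mean $\ell\mu_n+(1-x)\Delta$. By (2) and Lemma 2, its variance is $O(\ell/\log^2\kappa)$. A deviation of $\varepsilon\Delta$ therefore has probability $N^{-\Omega(\kappa)}$. There are at most $2^\kappa$ sets $A$, so w.h.p. no such deviation occurs.

**The false topics.** The term $\Xi(A,B)$ is a centered sum over i.i.d. rows. By (2) and Lemma 2, its variance is $\sigma_m^2\sim\ell v(x)/\log^2\kappa$. For $m\ge1$ we have $R^2m\log N=o(\sigma_m^2)$, and
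$$\sigma_m\sqrt{2m\log N}\sim\Delta\sqrt{2xv(x)/c}.$$

If $x\ge\varepsilon$, there are at most $2^\kappa N^m=N^{(1+o(1))m}$ pairs $(A,B)$. By Bernstein's inequality, w.h.p. all of them satisfy $\Xi\le(1+\varepsilon)\sigma_m\sqrt{2m\log N}$. For the matching lower bound, fix any $A$ of size $n-m$ and apply Lemma 4 with $U_i=X_{iA}$.

If $x<\varepsilon$, use the variance and counting bounds for $m=\lceil\varepsilon n\rceil$. They give $|\Xi|=O(\varepsilon)\Delta$ for all pairs. Since $\varepsilon$ is arbitrary, (1) follows.

**The maximizer.** Put $\psi(x)=\sqrt{xv(x)}$. It is strictly concave, being the geometric mean of $x$ and a strictly concave function. So $x_c$ is unique, and (1) gives the claimed recall. Since $v(1)=\pi^2/6$ and $v'(1)=2\log2$,
$$\psi'(0)=\sqrt2,\qquad\psi'(1)=\frac{\pi^2/6+2\log2}{2\sqrt{\pi^2/6}}.$$
Now $G_c'=\sqrt{2/c}\,\psi'-1$. Thus $x_c=0$ exactly when $c\ge4$, and $x_c=1$ exactly when $c\le2\psi'(1)^2=c_0$.

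**Exact recovery.** Let $n=\kappa$, $c>4$ and $m\ge1$. The sum $H(T)-\bar H(A)$ has mean $x\Delta$. By (2), its variance is at most $(1+o(1))\sigma_m^2$. Since $v(x)\le2x$,
$$\frac{(x\Delta)^2}{2\sigma_m^2}\ge\Big(\frac c4-o(1)\Big)m\log N.$$
Choose $\varepsilon>0$ with $(1-\varepsilon)^2c>4$. Bernstein's inequality gives
$$\Pr\big(H(T)-\bar H(A)\le(1-\varepsilon)x\Delta\big)\le N^{-\Omega(m)},$$
$$\Pr\big(\Xi(A,B)\ge(1-\varepsilon)x\Delta\big)\le N^{-(1+\Omega(1))m}.$$
Sum over at most $\kappa^m$ sets $A$, at most $(\kappa N)^m$ pairs $(A,B)$, and all $m\ge1$. ∎

## D. Deferred proofs of Theorems 3 and 4

Greedy and Capture give a candidate the score $\sum_i\gamma(M_i^S,X_{i\tau})$. Here $\gamma(M,x)=\log(M\vee x)$ for Greedy, and $\gamma(M,x)=\mathbf 1\{x>M\}$ for Capture after its first step. Set $M^\emptyset=0$. Center the scores by subtracting their null mean given $M^S$, which is common to all candidates.

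For fixed $M$ and $X\sim\text{Gamma}(\beta)$, define
$$a(M)=\operatorname{Cov}(X,\gamma(M,X)),\qquad\nu(M)=\operatorname{Var}\gamma(M,X),\qquad J(M)=\mathbb E[X^2\mathbf 1\{X>M\}].$$
Let $a_j,\nu_j,J_j$ be their means when $M$ is the maximum of $j$ null entries. For Greedy, (4) and Lemma 2 give
$$a_j=\frac1{j+1},\qquad\nu_j=v_{j+1,1}\sim\frac2{j\log^2j}.$$
Let $M'$ be the maximum of $j+1$ null entries. For Capture, symmetry gives
$$a_j=\frac{\mathbb EM'-\beta}{j+1}\sim\frac{\log j}j,\qquad\nu_j=\frac j{(j+1)(j+2)}.$$
Likewise, $J_j=\mathbb E(M')^2/(j+1)\sim(\log^2j)/j$.

**All small sets are typical.** Call a set $S$ of size $j<2\kappa$ *typical* if the sums of $a,\nu,J$ over the $M_i^S$ are within factors $1\pm o(1)$ of $\ell a_j,\ell\nu_j,\ell J_j$. The summands lie in $[0,O(R^2)]$ and have means at least $\kappa^{-1-o(1)}$. By (2) and the multiplicative Chernoff bound, a given set is atypical with probability at most $\exp(-\kappa^{3/2-o(1)}\log N)$. There are at most $N^{2\kappa}$ sets, so w.h.p. all are typical.

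**Deleting one candidate.** Let $S_j^{-\tau}$ be the first $j$ topics selected when $\tau$ is removed. This set does not depend on column $\tau$. It equals the actual set of the first $j$ choices whenever $\tau$ is not among them. To bound the score of an unselected $\tau$, we may therefore condition on the other columns and use $S_j^{-\tau}$.

**Scores of true and false topics.** Put $t_j=\sqrt{2\ell\nu_j\log N}$ and fix a small $\varepsilon>0$. At a typical $S_j^{-\tau}$, a false topic scores above $(1+\varepsilon)t_j$ with probability $N^{-1-\Omega(1)}$. W.h.p. this never happens.

By (3), the score of a true topic has conditional mean
$$\sum_ip_i\,a(M_i)\sim\frac{\ell a_j}{\beta\kappa}.$$
Its variance is $O(\ell\nu_j)$, since the density in (3) is at most $2$ outside an event of negligible probability. W.h.p. all these scores are within $\varepsilon t_j$ of their means.

For a lower bound on the best false score, fix a typical $S$ and condition on its columns. Split the remaining false columns into $\Omega(N^\varepsilon)$ pools of size $\lceil N^{1-\varepsilon}\rceil$. By Lemma 4 with $m=1$, each pool independently contains a score of at least $(1-2\varepsilon)t_j$ with probability at least $1/2$. The failure probability $\exp(-\Omega(N^\varepsilon))$ permits a union bound over all $S$.

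**The switching time.** The squared ratio of the true mean to $t_j$ is
$$(1+o(1))\,\frac c2\cdot\frac{\kappa}{\log^2\kappa}\cdot\frac{a_j^2}{\nu_j}.$$
This tends to infinity for $j\le\sqrt\kappa$. For larger $j$, it is asymptotic to
$$\theta\,\frac\kappa j\,\frac{\log^2j}{\log^2\kappa},$$
where $\theta=c/4$ for Greedy and $\theta=c/2$ for Capture.

Fix $\delta>0$ and take $\varepsilon$ small enough. The rule then selects a true topic whenever $j\le(1-\delta)\theta\kappa$ and one remains. It selects a false topic whenever $j\ge(1+\delta)\theta\kappa$. This proves the recovery claims of Theorem 3 and part 2 of Theorem 4.

**Comparison with exact MAP.** If $c<4$, then $x_c>0$. If also $x_c<1$, then stationarity and the AM–GM inequality give
$$\frac c2=\psi'(x_c)^2=\frac{(v(x_c)+x_cv'(x_c))^2}{4x_cv(x_c)}\ge v'(x_c)\ge2-x_c .$$
This completes Theorem 3.

**Arbitrary max-based rules.** We may assume $c<2$. Consider steps $j\ge(1+\delta)c\kappa/2$. For a true $\tau$, condition on the other columns and let $M$ be the maxima of $S_j^{-\tau}$. By (3), the vector $M\vee X_{\cdot\tau}$ has density $\prod_i(1+y_i)$ relative to its null law, where
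$$y_i=p_i\,\mathbb E_0[X-\beta\mid X\vee M_i]\ge-o(1).$$
The variance of $\mathbb E_0[X\mid X\vee M_i]$ is at most its second moment about $\mathbb E_0[X\mid X\le M_i]$, which is at most $J(M_i)$. Typicality therefore gives
$$\sum_i\mathbb E_0y_i^2\le(1+o(1))\frac{\ell J_j}{\beta^2\kappa^2}\le\Big(\frac2{1+\delta}+o(1)\Big)\log N.$$
So Lemma 3 applies with $t=\log N$ and a fixed $\eta>0$.

Break ties with independent uniform tags. Define a candidate's *rank* as the probability that a fresh null column with a fresh tag beats it. For a fixed ordered $S$, given its columns, the ranks of the remaining false topics are independent and uniform. W.h.p., for every ordered $S$ of size below $\kappa$, one of these ranks is at most $N^{\eta/2-1}$.

The rank of the true topic depends on its column only through $M\vee X_{\cdot\tau}$. By Lemma 3, it is at most $N^{\eta/2-1}$ with probability at most $N^{-\eta/2}+N^{-\eta^2}$. A union bound over $\tau\in T$ and $j$ shows that no true topic is selected at these steps. This proves part 1.

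For part 3, apply the same argument to the fixed set $S=T\setminus\tau$ and the score $\Psi(M^S\vee X_{\cdot\tau})$. W.h.p. some false topic scores at least as well as $\tau$. ∎

## E. Deferred proofs of Theorems 5 and 6

**Proof of Theorem 5.** Events that hold w.h.p. for one document hold w.h.p. for all documents together. By (4), Hoeffding's tail bound and a union bound, w.h.p.
$$|H(S)-\ell\mu_{|S|}|\le\ell\kappa^{-1/8}\qquad\text{whenever }1\le|S|\le\kappa^2.\tag{5}$$
The gain over the uniform word distribution is $H(S)-\ell\log\beta$, and $\mu_\kappa\to\infty$. So (5) also proves the introduction's claim that every $\kappa$-set is nearly optimal.

The sequence $\mu_n$ is concave. If $n/\kappa\to r\in(0,\infty)$, the substitution of Lemma 2 gives
$$\mu_n-\mu_\kappa=\int_0^\infty\big(F(s)^\kappa-F(s)^n\big)\frac{ds}s=\frac{\log r+o(1)}{\log\kappa}.$$
Since $\log r<r-1$ for $r\ne1$, concavity and (5) imply
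$$\frac{H(S)}\ell-\mu_\kappa-\frac{|S|-\kappa}{\kappa\log\kappa}\le\frac{o(1)-\Omega_\varepsilon(1)\,\mathbf 1\{||S|-\kappa|\ge\varepsilon\kappa\}}{\log\kappa}.$$
This also holds for $|S|>\kappa^2$, because $H(S)\le\ell R$.

Consider a feasible solution that is at least as good as some solution with $\kappa$ links per document. Summing the last inequality over documents shows that all but an $o(1)$ fraction of them receive $(1+o(1))\kappa$ links.

The exact optimum is such a solution. So is Greedy's, because it merges per-document Greedy sequences with decreasing gains and hence selects their best combination of nonempty prefixes. Each document thus receives an optimal set, or a Greedy prefix, of its allotted size. Apply Theorems 2 and 3 with a union bound over sizes. ∎

**Proof of Theorem 6.** For a symmetric density on $\kappa$ null entries, its marginal on $s$ entries has at most an $s/\kappa$ fraction of its relative entropy. This is Han's (1978) inequality. Let $I=\mathbb E_0[\Lambda\log\Lambda]$.

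Suppose $a>\kappa/I$. For a $\kappa$-set $S$, put $W_S=\prod_i\sum_{\tau\in S}X_{i\tau}/(\beta\kappa)$. For $A\subset T$ of size $\kappa-m$ with $m\ge1$, put $W_A=\mathbb E_0[W_T\mid X_A]$. By Han's inequality and the law of large numbers, there is a fixed $\eta>0$ such that $W_T/W_A>N^{(1+\eta)m}$ with probability tending to one. For each false $m$-set $B$, the ratio $W_{A\cup B}/W_A$ has mean one. Markov's inequality and a union bound prove part 1.

Now consider the symmetric density $w=\mathbb E_0[\Lambda\mid M^T]$. It gives $\log M^T$ the same mean as $\Lambda$ does. Its relative entropy is strictly below $I$, since $\Lambda$ is not a function of $M^T$ when $\kappa\ge2$. Mix into $w$ a small amount of the null law conditioned on a large maximum. The resulting symmetric density $\tilde w$ has a strictly larger mean of $\log M^T$ and has relative entropy $\tilde I<I$.

Take $\kappa/I<a<\kappa/\tilde I$. Choose $h$ strictly between the two means. For false $\kappa$-sets $B$, let $\tilde W_B=\prod_i\tilde w(X_{iB})$, with marginals $\tilde W_C$. Under the density $\tilde W_B$, Han's inequality and the law of large numbers give, for some fixed $\eta>0$ and with probability tending to one,
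$$H(B)>\ell h\qquad\text{and}\qquad\tilde W_C\le N^{(1-\eta)|C|}\ \text{ for all }C\subseteq B.$$
Call such a $B$ good. The second moment calculation that ends the proof of Lemma 4 shows that a good $B$ exists with probability tending to one. Since $H(T)<\ell h$ with probability tending to one, part 2 follows. ∎
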